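# A Sharp Threshold for Incremental Clustering of a Growing Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

*Incremental* clustering methods keep a few numbers per vertex and revise them as a network grows. We determine exactly when such methods can find two planted clusters in a uniform attachment graph of constant mean degree. In this model each new vertex links to $d$ earlier vertices on average, with a bias $\varepsilon$ towards its own cluster. If $d\varepsilon^2>(\sqrt5-1)/2$, a rank-one eigen-update started at random finds a vector correlated with the clusters. It uses a constant number of arithmetic operations per edge and per vertex, and can be run on $n$ vertices with $O(n\log\log n)$ bits. If $d\varepsilon^2\le(\sqrt5-1)/2$, no one-pass algorithm with $o(n\log n)$ bits does better than chance, whatever its running time. With $O(n\log n)$ bits, enough to store the graph, and no limit on time, $d\varepsilon^2>1/4$ suffices. The update also outperforms the exact spectral embedding: on the giant component, the span of the lowest $o(n)$ eigenvectors of the normalised Laplacian is asymptotically orthogonal to the clusters.

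## 1 Introduction

Citation networks and the contact networks of epidemics grow by the arrival of vertices which attach to earlier ones. To cluster such graphs as they evolve, Dhanjal, Gaudel and Clémençon [6] keep a few eigenvectors, add each change to the resulting low-rank matrix, and truncate. Their perturbation bound covers one update, and they limit the accumulation of errors by periodically recomputing from the whole graph. In their experiments the method often matches exact spectral clustering [20], and sometimes improves on it.

This raises a question which perturbation bounds do not answer. Which clusters can be found by updating a small summary, without ever returning to the graph, and could a different summary find more of them than eigen-updating does?

We answer this question for two symmetric clusters in a uniform attachment graph. Let $d$ be the mean number of links made by a new vertex and $\varepsilon$ the bias towards its own cluster, both fixed. Put
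$$\Lambda=d\varepsilon^2,\qquad \varphi=\frac{\sqrt5-1}{2}\approx0.618 .$$
Our main result is the following.

> A one-pass algorithm with $o(n\log n)$ bits of memory can find a vector correlated with the clusters **if and only if $\Lambda>\varphi$**. Whenever this is possible, a rank-one eigen-update does it.

The threshold solves $\Lambda+\Lambda^2=1$. The first term measures what a new vertex learns from the vertices it links to, and the second what these vertices learn from one another through it. Together they must make up for the dilution of information caused by growth. Everything else revealed by the new links is lost, because keeping it would require remembering where the links are.

The restriction on memory cannot be relaxed. We show that the stored graph allows recovery for all $\Lambda>1/4$, so for $1/4<\Lambda\le\varphi$ the memory required is of order exactly $n\log n$. The lower bound also applies to the usual sparse stochastic block model with its vertices arriving one at a time. There it shows that $o(n\log n)$ bits fail for *every* fixed $\Lambda$.

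Section 2 defines the model and reviews earlier work. Section 3 presents the update and Section 4 proves that it succeeds above the threshold. The lower bound occupies Section 5. Section 6 makes the comparison with methods that see the whole graph, and Section 7 discusses what remains open.

**Notation**: Logarithms are natural. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy. The *total correlation* $\mathrm{TC}(\pi)$ of a law on $\{\pm1\}^k$ is its relative entropy with respect to the product of its marginals. The letter $C$ denotes constants depending only on $d$ and $\varepsilon$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 2 Graph Clustering

Fix $d>0$ and $0<\varepsilon<1$.

**Definition 2.1.** The labels $x_1,\dots,x_n\in\{\pm1\}$ are independent and uniform. Given the labels, vertex $t+1$ is joined to each $s\le t$ by an independent Poisson number of edges with mean
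$$\frac{d_t}{t}\,(1+\varepsilon x_sx_{t+1}).$$
The *row* $N_t=(s_1,\dots,s_k)$ lists the other ends of these edges, the *parents* of $t+1$, in random order. The *uniform attachment graph* is the case $d_t=d$, and the *block model* is the case $d_t=dt/n$.

Unless stated otherwise we consider uniform attachment. We write $\bar x_t$ for the mean of the first $t$ labels.

**Definition 2.2.** An *incremental algorithm with $S$ bits* has states $\sigma_t\in\{0,1\}^S$, with $\sigma_1$ fixed and $\sigma_{t+1}=F_t(\sigma_t,N_t,\omega)$. The functions $F_t$ are arbitrary and may depend on $n$, $d$ and $\varepsilon$. The random seed $\omega$ is independent of the labels and the graph. The output $v\in\mathbb R^n$ is a function of $(\sigma_n,\omega)$, and its *overlap* is
$$\mathrm{ov}(v)=\frac{\langle v,x\rangle^2}{n\|v\|^2},\qquad \mathrm{ov}(0)=0 .$$
The algorithm *recovers the clusters* if $\liminf_n \mathbb E\,\mathrm{ov}(v)>0$.

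The overlap is the squared cosine of the angle between $v$ and $x$. A positive overlap yields a partition better than chance. Indeed, suppose $\|v\|^2=n$ and $|\langle v,x\rangle|\ge an$. Clip $av/2$ to $[-1,1]$ and draw labels with these means. Their expected correlation with $x$ is at least $a^2/4$ in absolute value.

For the block model with the whole graph available, the threshold is $\Lambda=1$ [17, 19]. Wu et al. [24] study it under vertex arrivals. They show that local streaming algorithms fail without side information, and they leave general memory-bounded algorithms aside. Yun, Lelarge and Proutière [25] give memory-limited algorithms for diverging degrees. Laenen and Sun [16] prove guarantees for growing graphs with a strong cluster structure, using a stored sparsifier. Eini et al. [8] give recent projection methods for updating spectral embeddings. Inference in attachment models is studied, without memory restrictions, in [4, 11].

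Memory lower bounds for planted structures include those for tensor PCA [7] and for several detection problems [10]. For sparse graphs, the closest result we know is the $\Omega(n)$ bound of Kapralov and Krachun [14] for approximating the maximum cut. A linear bound does not constrain eigen-updating, which already stores a number at each vertex. To our knowledge, no earlier work determines the clustering threshold at constant degree for memory between $n$ and $n\log n$.

## 3 Incremental Eigen-approximation

The method of [6], which builds on [26], replaces a matrix by its low-rank approximation, adds the change, and keeps the leading eigenvectors of the sum. We apply this step at rank one, with three modifications:

1. The matrix is $A-\alpha\,\mathrm{Deg}$, where $A$ and $\mathrm{Deg}$ are the adjacency and degree matrices. Up to sign, shift and scale, this is the Bethe Hessian of [22].
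2. The stored eigenvalue is rescaled before each step so that the new eigenvalue is a fixed constant. This plays the role of a constant step size in Oja's rule [21].
3. The constant vector is deflated after each step.

### 3.1 Addition of a Vertex

Assume $d>\varphi$, as is the case when $\Lambda>\varphi$. Set $\alpha=\sqrt{\varphi/d}<1$ and $t_0=\lceil\log n\rceil$.

**Algorithm 1** (rank-one eigen-updating)

1. At time $t_0$, draw a standard Gaussian $v\in\mathbb R^{t_0}$ and subtract its mean from every entry.
2. For $t=t_0,\dots,n-1$, on receiving $N_t=(s_1,\dots,s_k)$:
   - compute $h=\sum_i v_{s_i}$ and append the entry $v_{t+1}=\alpha h$;
   - for each $i$, add $\alpha^2(h-v_{s_i})$ to $v_{s_i}$, using the old values of $v$ on the right;
   - subtract the mean of $v$ from every entry.
3. Return $v$.

The mean is subtracted implicitly. One stores numbers $y_s$ together with their sum, and reads $v_s=y_s-\bar y$. An arrival then costs $O(k+1)$ arithmetic operations. The algorithm does not need to know $\varepsilon$.

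### 3.2 Discussion

Suppose that the $k$ parents are distinct. Let $b$ be their indicator vector and $e$ the unit vector of the new vertex. The arrival adds
$$U=eb^T+be^T-\alpha\big(\mathrm{diag}(b)+k\,ee^T\big)$$
to $A-\alpha\,\mathrm{Deg}$. The next lemma shows that Algorithm 1 performs an exact truncation.

**Lemma 3.1.** *Let $v\neq0$ be the old vector, padded with a zero, and let $v'$ be the new vector before centring. Put $\theta=(1-\alpha^2)/\alpha$. There is $c>0$ such that $v'$ is the leading eigenvector of $c\,vv^T+U$, with eigenvalue $\theta$.*

*Proof.* Checking separately the new vertex, its parents and the other vertices gives $(\theta I-U)v'=\theta v$. The matrix $\theta I-U$ is positive definite. Its block on the old vertices is diagonal with entries $\theta$ and $1/\alpha$, and the Schur complement of this block is $\theta+\alpha k-\alpha k=\theta$. Hence $c=\theta/\langle v,v'\rangle$ is positive, and $(c\,vv^T+U)v'=\theta v'$. By interlacing, the second eigenvalue of $c\,vv^T+U$ is at most the largest eigenvalue of $U$, which is below $\theta$. ∎

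The update can also be read as a linearised assumed-density filter [3], which retains only the marginals of a posterior after each observation. This reading guides the lower bound.

## 4 Eigen-approximation Quality

Let $M_t=\langle v,x\rangle$ and $Q_t=\|v\|^2$ at time $t$. Let $\mathcal F_t$ be generated by the initial vector and the labelled graph on the first $t$ vertices. Put
$$\lambda=\alpha d\varepsilon=\sqrt{\varphi\Lambda},\qquad g=\lambda+\lambda^2,\qquad\kappa=(3+\varphi)\lambda^2 .$$
Since $\varphi+\varphi^2=1$, we have $g>1$ exactly when $\Lambda>\varphi$.

### 4.1 Effect of a Single Update

**Lemma 4.1.** *Apply one update to any $\mathcal F_t$-measurable vector whose entries sum to zero. With $e_t=|\bar x_t|+1/t$,*
$$\mathbb E[M_{t+1}-M_t\mid\mathcal F_t]=(g+O(e_t))\,M_t/t,\tag{1}$$
$$\mathrm{Var}(M_{t+1}\mid\mathcal F_t)\le CQ_t/t,\tag{2}$$
$$\mathbb E[Q_{t+1}-Q_t\mid\mathcal F_t]\le(1+O(e_t))\,Q_t/t+\kappa M_t^2/t^2.\tag{3}$$

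*Proof.* Condition also on $x'=x_{t+1}$. Write $p_s=(d/t)(1+\varepsilon x'x_s)$ and $p(f)=\sum_sp_sf_s$. As $v$ sums to zero,
$$p(1)=d(1+\varepsilon x'\bar x_t),\qquad p(x)=d(\bar x_t+\varepsilon x'),$$
$$p(v)=\frac{d\varepsilon x'M_t}{t},\qquad p(v^2)=\frac dt\Big(Q_t+\varepsilon x'\sum_sx_sv_s^2\Big).$$
We evaluate sums over parents with the Mecke formula for Poisson processes, and use $M_t^2\le tQ_t$.

Before centring, $M_t$ increases by $\alpha x'h+\alpha^2\sum_{i\ne j}x_{s_i}v_{s_j}$. The mean of this is $\alpha x'p(v)+\alpha^2p(x)p(v)$, whose average over $x'$ is $gM_t/t$. Centring subtracts $w\bar x_{t+1}$, where $w=\alpha h+\alpha^2(k-1)h$. The mean of $w$ is $(\alpha+\alpha^2p(1))p(v)=O(|M_t|/t)$. This proves (1).

The whole increment is at most $C(k+1)\sum_i|v_{s_i}|$ in absolute value, which gives (2).

Centring cannot increase the norm. Before it, $Q_t$ increases by
$$\alpha^2h^2+2\alpha^2\sum_{i\ne j}v_{s_i}v_{s_j}+\alpha^4\sum_i(h-v_{s_i})^2+\alpha^4\!\!\sum_{i\ne j:\,s_i=s_j}\!\!(h-v_{s_i})^2 .$$
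The last sum has mean $\sum_sp_s^2\,\mathbb E(h+v_s)^2\le CQ_t/t^2$. The other terms have total mean
$$\alpha^2\big(1+\alpha^2p(1)\big)\big(p(v^2)+p(v)^2\big)+2\alpha^2p(v)^2 .$$
Here $\alpha^2p(1)=\varphi+O(e_t)$ and $\alpha^2p(v)^2=\lambda^2M_t^2/t^2$, while $\alpha^2p(v^2)$ averages to $\varphi Q_t/t$. Since $\varphi(1+\varphi)=1$, this proves (3). ∎

### 4.2 Angle Between the Updated Vector and the Clusters

Let $T$ be the first $t\ge t_0$ with $|\bar x_t|>t^{-1/3}$. By Hoeffding's inequality, w.h.p. there is no such time. For $t\ge T$ we redefine $M_{t+1}=(1+g/t)M_t$ and $Q_{t+1}=Q_t$. Relations (1)–(3) then hold at all times with $e_t$ replaced by $t^{-1/3}$.

**Lemma 4.2.** *Let $g>1$, $t_0\le t_1\le t_2\le n$ and $r=t_2/t_1$. Condition on $\mathcal F_{t_1}$, with $T\ge t_1$. There is a random factor $P=(1+o(1))r^g$ such that*
$$\mathbb E\,(M_{t_2}/P-M_{t_1})^2\le CQ_{t_1},$$
$$\mathbb E\,Q_{t_2}\le2rQ_{t_1}+(1+o(1))\,\frac{\kappa\,r^{2g-1}}{2g-2}\cdot\frac{M_{t_1}^2+CQ_{t_1}}{t_1}.$$
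*The $o(1)$ terms are bounded deterministically and uniformly.*

*Proof.* Write the conditional mean in (1) as $g_tM_t/t$, with $g_t=g+O(t^{-1/3})$. Let
$$P_t=\prod_{s=t_1}^{t-1}(1+g_s/s)=(1+o(1))(t/t_1)^g,\qquad P=P_{t_2}.$$
Then $M_t/P_t$ is a martingale. Its second moment is at most $m=\mathbb E(M_{t_2}/P)^2$ for $t\le t_2$. Iterating (3) gives
$$\mathbb EQ_t\le(1+o(1))\Big[\frac t{t_1}Q_{t_1}+\kappa m\sum_{s=t_1}^{t-1}\frac ts\cdot\frac{(s/t_1)^{2g}}{s^2}\Big]\le(1+o(1))\Big[\frac t{t_1}Q_{t_1}+\frac{\kappa m\,(t/t_1)^{2g-1}}{(2g-2)\,t_1}\Big].$$
By (2) and the orthogonality of martingale increments,
$$m-M_{t_1}^2\le C\sum_{t=t_1}^{t_2-1}(t_1/t)^{2g}\,\frac{\mathbb EQ_t}{t}\le CQ_{t_1}+\frac{Cm}{t_1}.$$
Since $M_{t_1}^2\le t_1Q_{t_1}$ and $t_1\to\infty$, it follows that $m-M_{t_1}^2\le CQ_{t_1}$. Both claims follow. ∎

We can now prove the first half of the main result.

**Theorem 4.1.** *In the uniform attachment graph with $\Lambda>\varphi$, the output of Algorithm 1 satisfies*
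$$\liminf_n\mathbb E\,\mathrm{ov}(v)\ge c_*:=\frac{2(\lambda^2+\lambda-1)}{(3+\varphi)\lambda^2}>0 .$$
*Moreover, $\limsup_n\mathbb P(\mathrm{ov}(v)<a)\le a/c_*$ for every $a>0$. The same holds for an implementation with $O(n\log\log n)$ bits.*

*Proof.* We first show that the random start acquires some signal. Let $t_1=\lceil\sqrt n\rceil$ and $r_0=t_1/t_0$. The algorithm is linear in its initial vector $\xi\in\mathbb R^{t_0}$. Thus $M_{t_1}=\langle u,\xi\rangle$, where $u$ depends only on the labelled graph.

Consider the hypothetical start $\xi=(x_1,\dots,x_{t_0})$. It has $M_{t_0}=Q_{t_0}=t_0(1-\bar x_{t_0}^2)$, so Lemma 4.2 gives $\langle u,\xi\rangle=(1+o(1))t_0r_0^g$ w.h.p. By Cauchy–Schwarz, $\|u\|^2\ge t_0r_0^{2g}/2$ w.h.p.

For the Gaussian start, $M_{t_1}$ is conditionally normal with variance $\|u\|^2$. For this start Lemma 4.2 also gives $\mathbb EQ_{t_1}\le Cr_0^{2g-1}$, after discarding the event $T=t_0$. Consequently, w.h.p.,
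$$\frac{M_{t_1}^2}{t_1}\ge\frac{r_0^{2g-1}}{\sqrt{\log n}}\qquad\text{and}\qquad Q_{t_1}\le\frac{M_{t_1}^2}{t_1}\log n .\tag{4}$$

Now condition on $\mathcal F_{t_1}$, assume (4) and $T\ge t_1$, and apply Lemma 4.2 with $r=n/t_1$. The ratio $M_n/(r^gM_{t_1})$ tends to $1$ in probability. The variable $Y=nQ_n/(r^{2g}M_{t_1}^2)$ satisfies
$$\mathbb EY\le2r^{2-2g}\log n+(1+o(1))\frac{\kappa}{2g-2}=\frac1{c_*}+o(1).$$
Thus $\mathrm{ov}(v)=(1+o(1))/Y$ w.h.p. The two bounds follow from the Cauchy–Schwarz and Markov inequalities.

It remains to bound the precision. Store each $y_s$ as an integer multiple of a step $\Delta$, rounding at random and without bias whenever it is written. By (3), one update multiplies the expected squared norm of any centred vector by at most $1+C/t$. By linearity this applies to the accumulated error, and rounding adds at most $C\Delta^2$ to its expected squared norm. The offset $\bar y$ moves by $O((\|v\|/\sqrt t+\Delta)/t)$ in expectation. The maximal inequality for nonnegative supermartingales turns these estimates into bounds valid at all times.

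Let $K$ be a large constant. Up to time $n'=\lceil n/\log n\rceil$, use $\Delta=n^{-K}$. W.h.p. each integer has $O(\log n)$ bits, making $O(n)$ bits in all, and the error introduced is still $o(1)$ at time $n$.

At time $n'$, subtract $\bar y$ explicitly and round afresh, choosing $\Delta$ so that $n\Delta^2$ is within a constant factor of $\|v\|^2(\log n)^{-K}$. The remaining amplification is only $(n/n')^C\le(\log n)^C$. Hence w.h.p. the final squared error is $o(1+Q_{n'})$, and $\sum_s(y_s/\Delta)^2\le n(\log n)^{O(1)}$ throughout. There are $\exp(O(n\log\log n))$ such integer vectors, and we abort if the budget is exceeded.

Finally, (4) and Lemma 4.2 give $Q_n\ge M_n^2/n\ge1+Q_{n'}$ w.h.p. Rounding therefore changes the overlap by $o(1)$. ∎

The growth of the graph is what makes a random start sufficient. The symmetry between the clusters is broken while the graph is small. From then on the squared signal $M_t^2/t$ grows like $t^{2g-1}$, whereas noise left to itself would grow like $t$.

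## 5 Limits on Incremental Cluster Membership

We now consider an arbitrary incremental algorithm with $S=o(n\log n)$ bits. All bounds will be uniform over deterministic algorithms, so we fix $\omega$. We allow any sequence $d_t\le d$ and write $\Lambda_t=d_t\varepsilon^2$.

A row improves the marginals of the labels it involves, and it also correlates these labels with one another. We shall show that the algorithm retains essentially none of the second kind of information.

We use two standard inequalities. First, let $X_0$ be a uniform sign, let $X$ equal $X_0$ with probability $(1+\varepsilon)/2$ and $-X_0$ otherwise, and let $X_0\to X\to W$ be a Markov chain. The strong data processing inequality [1] states that
$$I(X_0;W)\le\varepsilon^2I(X;W).\tag{5}$$
Second, for any laws $\mathbb P,\mathbb P'$ and any event $E$,
$$\mathbb P(E)\le\frac{D(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(E))}.\tag{6}$$

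### 5.1 Pinning and Total Correlation

Fix $\delta\in(0,1)$. Give each of the $n$ vertices an independent exponential clock of rate one. Let $Z_\gamma$ list the vertices whose clock is at most $\gamma$, together with their labels. We call these vertices *pinned*. Take $\gamma$ uniform on $[0,\delta]$ and put $Z=(\gamma,Z_\gamma)$.

The algorithm never sees $Z$, which serves only in the analysis. The next statement is a form of the pinning lemma [5, 18].

**Lemma 5.1.** *Let $W$ and $\mathcal G$ be discrete random variables such that $(x,W,\mathcal G)$ is independent of the clocks and of $\gamma$. For every $\rho>0$,*
$$\sum_sI(W;x_s\mid\mathcal G,Z)\le\frac{H(W\mid\mathcal G)}\delta,\qquad I(W;Z_{\gamma+\rho}\mid\mathcal G,Z)\le\frac{\rho\,H(W\mid\mathcal G)}\delta .$$

*Proof.* For deterministic $\gamma$, the function $f(\gamma)=H(W\mid\mathcal G,Z_\gamma)$ is nonnegative and nonincreasing. Each unpinned vertex becomes pinned at rate one, so $-f'(\gamma)=\sum_sI(W;x_s\mid\mathcal G,Z_\gamma)$. Now average $-f'(\gamma)$ and $f(\gamma)-f(\gamma+\rho)$ over $[0,\delta]$. ∎

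**Lemma 5.2.** *For each $k$ and $\beta>0$ there is $\beta'>0$ with the following property. Let $\pi,\pi',\mu$ be laws on $\{\pm1\}^k$, with $\pi'$ within $\beta'$ of $\pi$ in total variation and $\mathrm{TC}(\mu)\le\beta'$. Then $D(\pi'\|\mu)\ge\mathrm{TC}(\pi)-\beta$.*

*Proof.* Otherwise take a convergent sequence of counterexamples with $\beta'\to0$. Total correlation is continuous and relative entropy is lower semicontinuous. In the limit $\mu$ is therefore a product law with $D(\pi\|\mu)<\mathrm{TC}(\pi)$. This contradicts the identity
$$D(\pi\|\mu)=\mathrm{TC}(\pi)+\sum_iD(\pi_i\|\mu_i),\tag{7}$$
which holds for every product law $\mu$, subscripts denoting marginals. ∎

### 5.2 Information in a Single Row

Let $\mathbb P_0$ be the law of a row at time $\tau$ when there is no signal: $k$ is Poisson with mean $d_\tau$, and $s_1,\dots,s_k$ are independent and uniform on $\{1,\dots,\tau\}$. Suppose we are given a law on $\{\pm1\}$ for each vertex. For a row $N$, let $\nu_N$ be the product of the laws of $\tau+1,s_1,\dots,s_k$. For $X=(X_0,\dots,X_k)$ define
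$$L(X)=\prod_{i=1}^k(1+\varepsilon X_0X_i),\qquad z_N=\sum_XL(X)\nu_N(X),\qquad\pi_N=\frac{L\,\nu_N}{z_N}.$$
Thus $\pi_N$ is the posterior obtained from the product prior $\nu_N$. Finally put
$$\psi_\tau(u)=(\Lambda_\tau+\Lambda_\tau^2)\,u-\tfrac1{32}e^{-d}\Lambda_\tau^2\,u^4,$$
which is concave and nondecreasing on $[0,2]$.

**Lemma 5.3.** *Suppose that the law of vertex $\tau+1$ is uniform, and that the laws of $1,\dots,\tau$ have means $a_s$ summing to zero. Let $\iota$ be the average relative entropy of these $\tau$ laws with respect to the uniform law. Then*
$$\mathbb E_0\Big[z_N\big(D(\pi_N\|\nu_N)-\mathrm{TC}(\pi_N)\big)\Big]\le\psi_\tau(\iota).$$

*Proof.* Because $\sum_sa_s=0$, the measure $\mathbb P_0(N)\nu_N(X)L(X)$ is a probability law, with the following description. The number $k$ is Poisson with mean $d_\tau$ and $X_0$ is uniform. Given these, the $X_i$ are independent noisy copies of $X_0$ as in (5). Each $s_i$ is then drawn from the law $(1+a_sX_i)/\tau$. In particular $I(X_i;s_i)=\iota$.

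Condition on $k$. By (7), the quantity to be bounded is
$$I(X_0;s_1,\dots,s_k)+\sum_{i=1}^kI(X_i;s_{-i}\mid s_i),$$
where $s_{-i}$ denotes the other parents. Information is subadditive over conditionally independent observations, a fact used in the same way for broadcasting on trees [9]. Together with (5), this bounds the first term by $k\varepsilon^2\iota$. Since $s_i\to X_i\to X_0\to s_{-i}$ is a Markov chain, we also have
$$I(X_i;s_{-i}\mid s_i)\le I(X_i;s_{-i})\le\varepsilon^2I(X_0;s_{-i})\le(k-1)\varepsilon^4\iota .$$
Averaging over $k$ gives $(\Lambda_\tau+\Lambda_\tau^2)\iota$.

When $k=2$, the bound on the first term can be lowered by $I(s_1;s_2)$. Let $q=\tau^{-1}\sum_sa_s^2$, so that $q\ge\iota$. We have $\mathbb Ea_{s_1}=0$ and $\mathbb Ea_{s_1}a_{s_2}=\varepsilon^2q^2$. Pinsker's inequality then gives $I(s_1;s_2)\ge\varepsilon^4\iota^4/2$. As $\mathbb P(k=2)\ge e^{-d}d_\tau^2/2$, the lemma follows. ∎

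### 5.3 Information Retained by the Algorithm

Define $\Phi_t=I(x;\sigma_t,Z)$. The state $\sigma_t$ depends on $x$ only through its first $t$ entries, so
$$\Phi_t\le(t+\delta n)\log2 .$$
In particular $\Phi_t/t\le2\log2<2$ for $t\ge\delta n$. Choose a block length $b$ with
$$b=o(n),\qquad S/b=o(\log n).$$
This is possible because $S=o(n\log n)$.

**Lemma 5.4.** *For fixed $\delta$, uniformly over $\delta n\le t\le n-b$,*
$$\Phi_{t+b}\le\Phi_t+\sum_{\tau=t}^{t+b-1}\psi_\tau(\Phi_t/t)+b\,(C\delta+o(1)).$$

*Proof.* Put $\sigma'=\sigma_{t+b}$ and $\mathcal P_\tau=(\sigma_t,Z,N_t,\dots,N_{\tau-1})$. The state $\sigma'$ is a function of $\sigma_t$ and the rows of the block. The chain rule therefore gives
$$\Phi_{t+b}-\Phi_t\le I(x;\sigma'\mid\sigma_t,Z)=\sum_{\tau=t}^{t+b-1}\Big[I(x;N_\tau\mid\mathcal P_\tau)-I(x;N_\tau\mid\mathcal P_\tau,\sigma')\Big].\tag{8}$$

Take $\tau$ uniform in the block, regard it as known in all conditioning, and write $N=N_\tau$ and $\mathcal P=\mathcal P_\tau$. Convergence in probability will include this choice of $\tau$. Let $X_N=(x_{\tau+1},x_{s_1},\dots,x_{s_k})$. Given $x$ and $\mathcal P$, the density of $N$ with respect to $\mathbb P_0$ is
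$$\ell(x,N)=\exp(-d_\tau\varepsilon x_{\tau+1}\bar x_\tau)\,L(X_N).$$
This density lies between $C^{-k-1}$ and $C^{k+1}$, and its first factor tends to $1$ in mean. Since $k$ has Poisson tails, we may fix $k$ when passing to limits below.

*Step 1: the labels on a row are nearly independent until the row is seen.* For a fixed list $N$, let $\mu_N$ be the law of $X_N$ given $\mathcal P$, and $\mu_N'$ its law given $(\mathcal P,\sigma')$. Neither law conditions on $N$ being the actual row.

Suppose first that $N$ is drawn independently from $\mathbb P_0$. Total correlation is the sum, over $i$, of the information between $x_{s_i}$ and the preceding entries of $X_N$. Apply the first part of Lemma 5.1 with $W$ equal to these entries. It shows that
$$\mathbb E\,\mathrm{TC}(\mu'_N)\le\frac{C}{\delta\tau}.$$
The event $\mathrm{TC}(\mu_N')>n^{-1/2}$ thus has probability at most $C\delta^{-2}n^{-1/2}$.

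For the actual row, another use of the chain rule gives
$$\sum_\tau\mathbb E\,D\big(\mathrm{Law}(N_\tau\mid\mathcal P_\tau,\sigma')\,\big\|\,\mathbb P_0\big)\le\sum_\tau I(N_\tau;\sigma'\mid\mathcal P_\tau)+Cb\le S\log2+Cb .$$
By (6), the same event now has probability $O((S/b+1)/\log n)=o(1)$. This is the only place where the memory bound enters.

Hence $\mathrm{TC}(\mu_N')\to0$ in probability. The same argument applies to $\mu_N$, both for an independent list and for the actual row.

*Step 2: the first term of (8).* Define $\nu_N,z_N,\pi_N$ from the one-vertex marginals given $\mathcal P$. By Step 1 and Pinsker's inequality, $\mu_N-\nu_N\to0$ in probability. Bayes' formula has two consequences, each up to an error tending to zero in probability. The density of $N$ given $\mathcal P$ is $z_N$, and the law of $X_N$ given $(\mathcal P,N)$ is $\pi_N$. All log-likelihood ratios involved are bounded by $C(k+1)$, so
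$$I(x;N\mid\mathcal P)=\mathbb E\log\frac{L(X_N)}{z_N}+o(1)=\mathbb E\,D(\pi_N\|\nu_N)+o(1).\tag{9}$$

*Step 3: the second term of (8).* We first show that $\sigma'$ says little more about $X_N$ once $(\mathcal P,N)$ is known.

Generate each later row $N_{\tau'}$ of the block by proposing each earlier vertex a Poisson number of times with mean $2d/\tau'$, and then thinning according to the labels. The proposals are independent of the labels. Each vertex is proposed at least once with probability at most $1-e^{-\rho}$, independently of the others, where $\rho=2db/t$. Enlarge the proposed set at random so that this probability is exact. Its union with the pinned set is then distributed as the pinned set at level $\gamma+\rho$.

The later rows are functions of $Z_{\gamma+\rho}$, the labels after $\tau+1$, and auxiliary randomness independent of the labels. Given the pins, the labels after $\tau+1$ are independent of the labelled graph up to vertex $\tau+1$. The second part of Lemma 5.1 therefore gives
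$$I(X_N;\sigma'\mid\mathcal P,N)\le I(X_N;Z_{\gamma+\rho}\mid\mathcal P,N)\le C\rho/\delta=o(1).$$

It follows that the law $\pi_N'$ of $X_N$ given $(\mathcal P,N,\sigma')$ satisfies $\pi_N'-\pi_N\to0$ in probability. By data processing, Step 1 and Lemma 5.2,
$$I(x;N\mid\mathcal P,\sigma')\ge\mathbb E\,D(\pi_N'\|\mu_N')\ge\mathbb E\,\mathrm{TC}(\pi_N)-o(1).\tag{10}$$

*Step 4: the difference.* By (9) and (10), the average summand of (8) is at most
$$\mathbb E\,\mathbb E_0\Big[z_N\big(D(\pi_N\|\nu_N)-\mathrm{TC}(\pi_N)\big)\Big]+o(1).$$
Vertex $\tau+1$ is pinned with probability at most $\delta$, and this case contributes at most $C\delta$. Otherwise its law given $\mathcal P$ is uniform.

The means $a_s=\mathbb E[x_s\mid\mathcal P]$ have average $\bar a=\mathbb E[\bar x_\tau\mid\mathcal P]$, which tends to zero in probability. Replacing $a_s$ by $(a_s-\bar a)/(1+|\bar a|)$ changes the expression by $o(1)$, by uniform continuity. Lemma 5.3 now gives the bound $\mathbb E\psi_\tau(\iota)+C\delta+o(1)$. The labels are independent, so for each $\tau$
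$$\mathbb E\iota=\frac1\tau\sum_{s\le\tau}I(x_s;\mathcal P_\tau)+o(1)\le\frac{I(x;\mathcal P_\tau)}\tau+o(1)\le\frac{\Phi_t+Cb}t+o(1).$$
Concavity and monotonicity of $\psi_\tau$ complete the proof. ∎

This brings us to the second half of the main result.

**Theorem 5.1.** *Fix $d$ and $\varepsilon$. Consider either the uniform attachment graph with $\Lambda\le\varphi$, or the block model with any $\Lambda$. Every incremental algorithm with $o(n\log n)$ bits satisfies*
$$I(x;\sigma_n\mid\omega)=o(n)\qquad\text{and}\qquad\mathbb E\,\mathrm{ov}(v)\to0 .$$

*Proof.* Fix $\omega$. Apply Lemma 5.4 at times $n_0<n_1<\dots<n_J=n$ spaced by $b$, where $\delta n\le n_0<\delta n+b$.

For uniform attachment put $u_j=\Phi_{n_j}/n_j$ and $c=e^{-d}\Lambda^2/32$. Since $\Lambda+\Lambda^2\le1$,
$$u_{j+1}-u_j\le\frac b{n_{j+1}}\big(-c\,u_j^4+C\delta+o(1)\big).$$
Given $a>0$, choose $\delta$ so that $C\delta<ca^4/4$ and $ca^4\log(1/\delta)>6$. Whenever $u_j\ge a$, the next step lowers it by at least $ca^4b/(2n_{j+1})$. We have $u_0\le2$ and $\sum_jb/n_{j+1}\to\log(1/\delta)$, so the sequence falls below $a$. A single step raises it by at most $o(1)$, whence $u_J\le a+o(1)$.

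For the block model, $\Lambda_\tau=\Lambda\tau/n$ and so $\psi_\tau(\Phi_t/t)\le C\Phi_t/n$. Iterating Lemma 5.4 gives $\Phi_n\le C\delta n+o(n)$.

In both cases $I(x;\sigma_n)\le\Phi_n$ is at most an arbitrarily small multiple of $n$. Finally, every fixed unit vector $u$ satisfies $\mathbb E\exp(\langle u,x\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy, applied given $\sigma_n$, yields
$$n\,\mathbb E\,\mathrm{ov}(v)\le4I(x;\sigma_n)+2\log2 .$$
All bounds are uniform in $\omega$, so we may average over it. ∎

Theorems 4.1 and 5.1 together prove the statement in the introduction. In particular, neither a larger rank nor a nonlinear update can lower the threshold while the state has $o(\log n)$ bits per vertex.

## 6 Comparison with Exact Methods

We return to uniform attachment. Without labels, this is the Poisson version of the Dubins graph, which has a giant component exactly when $d>1/4$ [2, 23]. We use two facts about inhomogeneous random graphs [2, 12].

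**(L)** Mark each vertex $s$ by $(s/n,x_s)$. For each fixed radius, the empirical distribution of marked neighbourhoods converges in probability to that of a branching process. In this process an individual $(a,x)$ has children $(a',x')$ with Poisson intensity $d(1+\varepsilon xx')/\max(a,a')$, relative to the uniform law on $(0,1]\times\{\pm1\}$.

**(G)** If $d>1/4$, the process survives with probability $p_*>0$. The largest component $\mathcal C$ then has $(p_*+o(1))n$ vertices and all others have $o(n)$, w.h.p. Moreover, w.h.p. a component of size $(p_*+o(1))n$ remains after any $o(n)$ edges are deleted [2, Theorem 3.9].

### 6.1 The Exact Spectral Embedding

The failure of Laplacian eigenvectors on sparse graphs is a familiar phenomenon [15, 27]. In the present model it takes the following form.

**Proposition 6.1.** *Let $d>1/4$ and $k=o(n)$. Let $V$ be the span of the $k$ lowest eigenvectors of the normalised Laplacian of $\mathcal C$, extended by zero. Then $\sup_{u\in V}\mathrm{ov}(u)\to0$ in probability.*

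*Proof.* By (L) and (G), membership of $\mathcal C$ agrees with having some vertex at distance $r$, except for a fraction of vertices that vanishes as $r\to\infty$. So (L) also determines the frequencies of neighbourhoods within $\mathcal C$.

For each fixed $j$, it follows that $\mathcal C$ contains $\Omega(n)$ disjoint, mutually nonadjacent paths consisting of $j$ vertices of degree two. Their indicators, scaled by $\mathrm{Deg}^{1/2}$, span a space on which the Rayleigh quotient is $1/j$. Hence the $k$-th eigenvalue is $o(1)$.

Write $u\in V$ as $\mathrm{Deg}^{1/2}f$, with $\|u\|^2=n$. Then the sum of $(f_s-f_t)^2$ over the edges is $o(n)$. There are $O(n)$ edges, so the sum of $|f_s-f_t|$ is also $o(n)$.

Fix $a\in(0,1)$. Some shift of a grid of width $a$ separates the endpoints of only $o(n)$ edges. Deleting these edges and applying (G), we find that $f$ is within $a$ of a constant $c=O(1)$ on all but $o(n)$ vertices of $\mathcal C$. By Cauchy–Schwarz,
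$$\langle u,x\rangle=c\sum_{s\in\mathcal C}\sqrt{\deg s}\;x_s+O(an)+o(n).$$
The sum is $o(n)$, by (L) and the symmetry between the two labels. As $a$ is arbitrary, the result follows. ∎

For every $\Lambda>\varphi$, one incrementally updated vector thus has a larger overlap than any vector in this exact eigenspace.

### 6.2 Clustering the Stored Graph

A better estimator can use the stored graph to go below $\varphi$. The proof combines the Kesten–Stigum second moment calculation, as in [9], with validation on held-out edges, as in [13].

**Proposition 6.2.** *If $\Lambda>1/4$, an incremental algorithm with $O(n\log n)$ bits and unrestricted running time recovers the clusters.*

*Proof.* Store the graph, which w.h.p. has $O(n)$ edges. Let $K$ be the integral operator on $L^2[\delta,1]$ with kernel $1/\max(a,a')$. Let $\rho$ be its largest eigenvalue, with positive continuous eigenfunction $f$. The test function $a^{-1/2}$ gives $\rho\ge4-8/\log(1/\delta)$. We can therefore choose $\delta$ and $d'<d$ with $d'\varepsilon^2\rho>1$.

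Discard the first $\delta n$ vertices. Split the remaining edges at random into graphs $G'$ and $G''$ with parameters $d'$ and $d''=d-d'$. These are independent given $x$. Thin $G''$ further so that every pair has intensity $(d''/n)(1+\varepsilon x_sx_t)$.

Let $R$ contain each remaining vertex independently with probability $\gamma$. For $z\in\{\pm1\}^R$ put
$$Y_s(z)=\gamma^{-1}(d'\varepsilon\rho)^{-r}\sum_{t\in R:\ \mathrm{dist}_{G'}(s,t)=r}f(t/n)\,z_t .$$
Take $z$ to be the true labels $x_R$, and pass to the branching process limit with the root at position $a$. Then $x_sY_s$ has mean $f(a)$, and its second moment $F_r(a)$ satisfies
$$F_0=f^2/\gamma,\qquad F_{r+1}=f^2+(d'\varepsilon\rho)^{-2}d'\,KF_r .$$
Thus $F_r\le c_rf$, where $c_{r+1}=\max f+c_r/(d'\varepsilon^2\rho)$. For $r=r(\gamma)$ large, this bound is independent of $\gamma$.

Divide $Y_s(z)$ by a large constant and clip it to $[-1,1]$, obtaining a vector $u(z)$. By (L), $\langle u(x_R),x\rangle\ge cn$ w.h.p., with $c>0$ independent of $\gamma$.

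Output the vector $u(z)$ which maximises
$$\sum_{st\in G''}u_su_t-\frac{d''}n\sum_{s<t}u_su_t .$$
Given $x$, $G'$ and $R$, this score has mean $d''\varepsilon\langle u,x\rangle^2/(2n)+O(1)$. By Bernstein's inequality it deviates from its mean by more than $d''\varepsilon c^2n/8$ with probability at most $2e^{-c'n}$, where $c'>0$ is independent of $\gamma$. For small $\gamma$ we may take a union bound over all $2^{|R|}$ candidates. The maximiser then has $\langle u,x\rangle^2\ge c^2n^2/3$ w.h.p. ∎

Theorem 5.1 applies along any subsequence of values of $n$. Hence, for $1/4<\Lambda\le\varphi$, recovery in one pass requires $\Omega(n\log n)$ bits, and this order suffices.

## 7 Discussion

For two symmetric clusters under uniform attachment, incremental clustering with $o(n\log n)$ bits is possible exactly when $\Lambda+\Lambda^2>1$, and a rank-one eigen-update attains this limit. The term $\Lambda^2$ comes from revising the entries of old vertices. Such a revision is also what distinguishes the two procedures given in [6] for appending a row and a column.

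Algorithm 1 uses a different matrix from [6] and holds the eigenvalue fixed. Theorem 4.1 therefore says nothing about the algorithm of [6] as published. We have not determined the best overlap above the threshold, and we have not shown that $1/4$ is the exact threshold for the stored graph.

The argument of Lemma 5.4 uses the fact that parents are spread over polynomially many vertices, but it also uses their uniform distribution to reduce the state to the single quantity $\Phi_t$. Preferential attachment would require information to be tracked by the age of the vertex. More than two clusters, vertex deletions and repeated passes also remain open.
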